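# Consistent Query Answering for Primary Keys on Regular Path and Tree Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in all repairs of a database with primary key violations. Koutris, Ouyang, and Wijsen proved that for a path query this problem is in FO, NL-complete, PTIME-complete, or coNP-complete. Their later classification of rooted tree queries does not separate NL from PTIME. We prove the four-way classification for all *regular tree queries*, that is, for the finite or infinite unions of regular sets of rooted tree queries. As in the work on rooted trees, keys have one attribute, no two atoms of a tree share their key, and constants occur only at leaves. The class contains all Boolean one-way regular path queries. The applicable case can be computed in exponential time from an automaton for the query, and in polynomial time for a constant-free finite union. If atoms may share a key, the classification fails already for a finite union of trees, unless $\oplus\mathrm{L}\subseteq\mathrm{NL}$ or $\mathrm{NC}^2=\mathrm{PTIME}$.

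## 1 Introduction

A database that violates its primary keys can be repaired by keeping, in each relation, one fact per key value. Consistent query answering [1] accepts an answer only if it survives all such choices. For a fixed Boolean query $q$, this gives the following problem.

> **Problem:** $\mathsf{CERTAINTY}(q)$
> **Input:** An instance $\mathbf{db}$.
> **Question:** Is $q$ true in all repairs of $\mathbf{db}$?

For conjunctive queries without self-joins, the problem is in FO, L-complete, or coNP-complete [13]. Self-joins bring in other complexities, even for the *path queries* $R_1(\underline{x_1},x_2)\wedge\dots\wedge R_k(\underline{x_k},x_{k+1})$. Here keys are underlined and all variables are existentially quantified.

**Theorem 1** (Koutris, Ouyang, and Wijsen [11]). *If $q$ is a path query, then $\mathsf{CERTAINTY}(q)$ is in FO, NL-complete, PTIME-complete, or coNP-complete. The case can be computed from $q$ in polynomial time.*

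The same authors went on to *rooted tree queries*. Such a query has a root atom $R(\underline{x},y_1,\dots,y_n)$, and each $y_i$ is a constant, a variable used nowhere else, or the root of a separate rooted tree query.

**Theorem 2** (Koutris, Ouyang, and Wijsen [12]). *If $q$ is a rooted tree query, then $\mathsf{CERTAINTY}(q)$ is in FO, or NL-hard and expressible in least fixpoint logic, or coNP-complete. The case can be computed from $q$ in polynomial time.*

Theorem 2 does not determine the complexity in its middle case, and neither theorem covers union or recursion. This paper addresses both points. A *regular tree query* is the disjunction of a set of rooted tree queries that is accepted by a finite tree automaton.

**Theorem 3.** *Let $q$ be a regular tree query (so keys have one attribute and constants occur only at leaves). Then $\mathsf{CERTAINTY}(q)$ is in FO, NL-complete, PTIME-complete, or coNP-complete. The case can be computed in exponential time from a nondeterministic tree automaton for $q$. It can be computed in polynomial time if $q$ is given as a constant-free finite union of rooted tree queries.*

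Theorem 1 is the special case of a single word. For a single tree, Theorem 3 shows that the middle case of Theorem 2 contains only NL-complete and PTIME-complete problems.

**Example 1.** A regular expression over binary relation names defines a Boolean *regular path query*, which asks for a directed walk whose label matches the expression. All four cases occur among these queries.

| Query | $R^*X$ | $AR^*X$ | $A(R+S)^*X$ | $A(RR)^*X$ |
|---|---|---|---|---|
| Complexity | in FO | NL-complete | PTIME-complete | coNP-complete |

Over one ternary relation, consider the rooted tree queries
$$p_n=R(\underline{x_0},x_1,y_0)\wedge R(\underline{x_1},y_1,x_2)\wedge\dots\wedge R(\underline{x_n},y_n,x_{n+1}).$$
For all $n\ge2$ they fall in the middle case of Theorem 2. We will see that $\mathsf{CERTAINTY}(p_n)$ is NL-complete for $n=2$ and PTIME-complete for $n\geq3$. ∎

In a rooted tree query, every variable is the key of at most one atom. Theorem 3 depends on this.

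**Theorem 4.** *There is a union $q_\oplus$ of eight tree-shaped conjunctive queries over binary relations, with constants at the leaves and with atoms that share keys, such that $\mathsf{CERTAINTY}(q_\oplus)$ is $\oplus\mathrm{L}$-hard and in $\mathrm{NC}^2$. Hence it falls in none of the four cases, unless $\oplus\mathrm{L}\subseteq\mathrm{NL}$ or $\mathrm{NC}^2=\mathrm{PTIME}$.*

The idea behind Theorem 3 is to order tree-shaped instances by how much they help to make $q$ true. If two trees are incomparable, a choice between them acts as a Boolean variable, and the problem is coNP-hard. If the order is linear, then among conflicting facts there is always a best one for falsifying $q$. The best choices solve a system of equations over finite chains.

In this system, a set of conflicting facts computes a minimum, which gives conjunction for free. A gadget that passes one bit along therefore yields NL-hardness, and a gadget for disjunction yields PTIME-hardness. One obstacle is that a gadget may make $q$ true in its interior. We remove it by offering a harmless alternative to each fact, which turns all operations into total monotone ones. For such operations, a pruning argument shows that the problem is in NL whenever there is no gadget for disjunction.

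**Organization.** Section 2 fixes terminology, and Section 3 states the conditions that separate the four cases. Section 4 sets up the equations. Sections 5 and 6 prove the upper and lower bounds, and Section 7 shows how to test the conditions. Section 8 treats constants and completes the proof of Theorem 3. Section 9 proves Theorem 4. Related work and open questions follow in Sections 10 and 11.

## 2 Preliminaries

**Instances, blocks, and repairs.** A schema is a finite set of relation names, each with a *rank* $n\ge0$. A *fact* has the form $R(\underline c,d_1,\dots,d_n)$, where the constant $c$ is its *key*. An *instance* is a finite set of facts. The set of its $R$-facts with key $c$, if nonempty, is a *block*, written $R(\underline c,*)$. An instance is *consistent* if all its blocks are singletons. A *repair* consists of exactly one fact from each block.

**Patterns.** Fix a finite set $K$ of constants that the query may mention. A *pattern* is the wildcard $\bot$, a constant $k\in K$, or an *$R$-pattern* $R(w_1,\dots,w_n)$, where $R$ has rank $n$ and the $w_i$ are patterns. In an instance,

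- $\bot$ *matches* at every constant;
- $k$ matches at $k$ only; and
- $R(w_1,\dots,w_n)$ matches at $c$ if there is a fact $R(\underline c,d_1,\dots,d_n)$ such that each $w_i$ matches at $d_i$.

Homomorphisms between instances are required to fix $K$, so they preserve matches.

**Regular tree queries.** Let $L$ be a set of patterns with relation names at their roots, accepted by a nondeterministic bottom-up tree automaton $\mathcal A$ with state set $Q$. The *regular tree query* $q$ defined by $L$ is true if some $w\in L$ matches somewhere. Rooted tree queries are the case $|L|=1$. For a constant-free query we take $K=\emptyset$.

The states reached by the patterns that match at each constant can be computed as a least fixpoint in polynomial time. Hence $\mathsf{CERTAINTY}(q)$ is in coNP. Hardness refers to logspace many-one reductions, and FO means definable by a first-order sentence.

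**Plain instances.** An instance is *plain* if no constant of $K$ is the key of a fact. We write $\mathsf{CERTAINTY}_0(q)$ for the restriction of $\mathsf{CERTAINTY}(q)$ to plain instances. For constant-free queries the two problems coincide. Sections 3–7 deal with $\mathsf{CERTAINTY}_0(q)$, and Section 8 lifts the restriction.

## 3 The Complexity Classification

Fix a regular tree query $q$. In a consistent instance, a constant can be the key of several facts with different relation names. We therefore need trees that are more general than patterns.

**Definition 1 (Shapes and trees).** A *shape* for a name $R$ of rank $n$ is a tuple $\sigma=(R;Z_1,\dots,Z_n)$, where each $Z_i$ is a constant of $K$ or a set of relation names. Its *slots* are the pairs $(i,S)$ such that $Z_i$ is a set containing $S$. The slot $(i,S)$ has *sort* $S$.

An *$R$-tree*, or tree of sort $R$, is a finite expression $t=\sigma(t_1,\dots,t_\ell)$, where $\sigma$ is a shape for $R$ and each slot is filled with a tree of its sort.

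The instance $\mathbf{db}(t)$ contains the *root fact* $R(\underline c,d_1,\dots,d_n)$. Its *root* $c$ is fresh, and $d_i$ is $Z_i$ if $Z_i\in K$ and is fresh otherwise. For the tree $t_j$ in slot $(i,S)$, the instance also contains a fresh copy of $\mathbf{db}(t_j)$ with root $d_i$. ∎

The instance $\mathbf{db}(t)$ is consistent and plain. We say that $t$ *maps to $c$* in an instance if a homomorphism from $\mathbf{db}(t)$ to that instance sends the root to $c$. A tree $s$ *maps to $t$* if it maps to the root of $\mathbf{db}(t)$.

We regard an $R$-pattern as an $R$-tree, taking $Z_i=\emptyset$ for an argument $\bot$ and $Z_i=\{S\}$ for an $S$-pattern. It then maps to $c$ exactly if it matches at $c$.

**Definition 2 (The preorder).** A tree $t$ is *safe* if $\mathbf{db}(t)\not\models q$. A *context* $C$ is a tree in which one subtree, possibly the whole tree, is replaced by a hole. For $R$-trees $s$ and $t$, we write $s\preceq t$ if, for every context $C$ with a hole of sort $R$,
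$$C[t]\text{ is safe}\ \Longrightarrow\ C[s]\text{ is safe}.\qquad∎$$

Subtrees of safe trees are safe. So the unsafe $R$-trees, if there are any, form the greatest equivalence class of $\preceq$.

**Lemma 1.** *The preorder $\preceq$ has finitely many classes, and the following hold.*

1. *If $s\preceq t$, then $C[s]\preceq C[t]$ for every context $C$.*
2. *If $s$ maps to $t$, then $s\preceq t$.*
3. *Let $w=R(w_1,\dots,w_n)$ be a pattern and $t$ a tree of shape $(R;Z_1,\dots,Z_n)$. Suppose that $Z_i=w_i$ whenever $w_i\in K$. Suppose also that whenever $w_i$ is an $S$-pattern, $t$ has a slot $(i,S)$ filled with a tree $\succeq w_i$. Then $w\preceq t$.*

*Proof.* Item 1 holds because contexts compose. In item 2, the homomorphism extends to one from $\mathbf{db}(C[s])$ to $\mathbf{db}(C[t])$. For item 3, replace each $S$-pattern $w_i$ with the tree in slot $(i,S)$ of $t$. The result is $\succeq w$ by item 1, and it maps to $t$.

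For finiteness, let the *profile* of an $R$-tree record whether it is safe and which states of $\mathcal A$ are reached by the $R$-patterns that map to it. The states of $\sigma(t_1,\dots,t_\ell)$ are determined by $\sigma$ and the states of the $t_j$. This tree is safe exactly if all $t_j$ are safe and none of its own states is accepting. So profiles compose, and $R$-trees with equal profiles are equivalent. ∎

**Definition 3 (Levels and operations).** Suppose that $\preceq$ is total on the $R$-trees for every $R$. Number the classes of safe $R$-trees $1,\dots,m_R$ in increasing order. The *level* $\mathrm{lev}(t)$ is the number of the class of $t$, or $\infty$ if $t$ is unsafe.

For a shape $\sigma$ for $R$, let $\delta_\sigma(a_1,\dots,a_\ell)$ be the level of $\sigma(t_1,\dots,t_\ell)$ when $\mathrm{lev}(t_j)=a_j$. It is $\infty$ if some $a_j$ is $\infty$. The *truncated operation* on finite levels is
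$$f_\sigma(a_1,\dots,a_\ell)=\min\{\delta_\sigma(a_1,\dots,a_\ell),\,m_R\}.\qquad∎$$

By Lemma 1, these operations are well defined and monotone, and $R(\bot,\dots,\bot)$ is a least $R$-tree. If $m_R=0$, this tree is unsafe, so every instance with an $R$-fact is a "yes"-instance. Our algorithms begin with the first-order test for such facts. From now on we disregard these names and all shapes that mention them.

A *term* is a well-sorted expression built from variables, finite levels, and the operations $f_\sigma$.

**Definition 4 (Wires and forks).** A *signal* is a triple $(R,a,b)$ with $1\le a<b\le m_R$. In the following, terms and variables have sort $R$, and each displayed variable occurs exactly once.

- A *wire* for the signal is a term $h(x)$, other than $x$ itself, with $h(a)=a$ and $h(b)\ge b$.
- A *fork* for the signal is a term $g(x,y)$ with $g(a,a)=a$, $g(b,a)\ge b$, and $g(a,b)\ge b$. ∎

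The classification uses three conditions on $q$.

- $\mathcal C_1$: the preorder is total on each sort, and no signal has a wire.
- $\mathcal C_2$: the preorder is total on each sort, and no signal has a fork.
- $\mathcal C_3$: the preorder is total on each sort.

If $g$ is a fork, then $g(x,a)$ is a wire. Hence $\mathcal C_1$ implies $\mathcal C_2$, which implies $\mathcal C_3$.

**Theorem 5.** *Let $q$ be a regular tree query. Then $\mathsf{CERTAINTY}_0(q)$ is*

- *in FO if $\mathcal C_1$ holds, and NL-hard otherwise;*
- *in NL if $\mathcal C_2$ holds, and PTIME-hard otherwise;*
- *in PTIME if $\mathcal C_3$ holds, and coNP-complete otherwise.*

**Example 2.** We return to Example 1. The query $R^*X$ just asks for an $X$-fact.

For $AR^*X$, a safe $R$-tree has level 2 if a word of $RR^*X$ matches at its root, and level 1 otherwise. The other sorts have one level. The shape $(R;\{R\})$ gives a wire. No shape has two slots whose levels can vary, so there is no fork.

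For $A(R+S)^*X$, both $R$ and $S$ have two levels. The shape $(R;\{R,S\})$ computes the maximum and $(S;\{R\})$ computes the identity. Together they give a fork.

For $A(RR)^*X$, the contexts $A\square$ and $AR\square$ show that $RX$ and $RRX$ are incomparable.

Finally, $p_n$ is the pattern $R(u_n,\bot)$, where $u_0=\bot$ and $u_{i+1}=R(\bot,u_i)$. The levels are represented by $u_1\prec\dots\prec u_n$ (see Lemma 13). Writing $0$ for a missing slot, the truncated operations are
$$f(x,y)=\begin{cases}n&\text{if }x=n,\\ \min\{y+1,n\}&\text{otherwise.}\end{cases}$$
For $n=2$, the term $f(x,0)$ is a wire. The only operation with two slots is constant, so there is no fork. For $n\ge3$, the term $f(f(x,y),0)$ is a fork for $(R,1,n)$. ∎

## 4 Fixpoint Perspective

Assume $\mathcal C_3$, and let $\mathbf{db}$ be plain. A fact $F=R(\underline c,d_1,\dots,d_n)$ of $\mathbf{db}$ has a shape $\sigma_F$: we put $Z_i=d_i$ if $d_i\in K$, and otherwise $Z_i$ is the set of names $S$ for which $\mathbf{db}$ has a block $S(\underline{d_i},*)$. These blocks, one per slot, are the *children* of $F$.

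A *labeling* $\lambda$ gives each $R$-block a level in $\{1,\dots,m_R\}$. We write $\delta_F(\lambda)$ and $f_F(\lambda)$ for the values of $\delta_{\sigma_F}$ and $f_{\sigma_F}$ on the labels of the children of $F$. For every block $B$, define
$$\lambda_0(B)=1,\qquad \lambda_{j+1}(B)=\min_{F\in B}f_F(\lambda_j).\tag{1}$$
By monotonicity, the labels never decrease. The sequence therefore reaches a fixpoint $\lambda^*=\lambda_M$, where $M=|\mathbf{db}|\cdot\max_R m_R$.

**Definition 5.** The instance $\mathbf{db}$ is *quiet* if every block contains a fact $F$ with $\delta_F(\lambda^*)<\infty$. A *frugal repair* of a quiet instance takes from each block $B$ a fact $F$ that minimizes $\delta_F(\lambda^*)$. For this fact, $\delta_F(\lambda^*)=\lambda^*(B)$. ∎

**Lemma 2.** *Let $\mathbf r$ be any repair, and let $F$ be its fact in the block $B=R(\underline c,*)$. Some $R$-tree $t$ maps to $c$ in $\mathbf r$ and satisfies $\mathrm{lev}(t)\ge\delta_F(\lambda^*)\ge\lambda^*(B)$.*

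*Proof.* We unfold $\mathbf r$ from all blocks at once. Put $t_0(B)=R(\bot,\dots,\bot)$ and $t_{j+1}(B)=\sigma_F(t_j(B_1),\dots,t_j(B_\ell))$, where $B_1,\dots,B_\ell$ are the children of $F$. By induction, $t_j(B)$ maps to the key of $B$ and has level at least $\lambda_j(B)$. Take $t=t_{M+1}(B)$. ∎

**Lemma 3.** *If an $R$-pattern $w$ matches at $c$ in a frugal repair, then $\mathrm{lev}(w)\le\lambda^*(R(\underline c,*))$.*

*Proof.* We use induction on $w=R(w_1,\dots,w_n)$. Let $F=R(\underline c,d_1,\dots,d_n)$ be the fact of the repair. Fill the slots of $\sigma_F$ with trees whose levels are the $\lambda^*$-labels of the children of $F$. The resulting tree $t$ has level $\delta_F(\lambda^*)=\lambda^*(R(\underline c,*))$.

If $w_i\in K$, then $d_i=w_i$. If $w_i$ is an $S$-pattern, then $d_i$ is the key of an $S$-fact, so $d_i\notin K$ and the slot $(i,S)$ exists. By induction, the tree in this slot is $\succeq w_i$. Lemma 1(3) gives $w\preceq t$. ∎

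**Lemma 4.** *Under $\mathcal C_3$, a plain instance is a "no"-instance if and only if it is quiet.*

*Proof.* The patterns of $L$ have level $\infty$. If the instance is quiet, none of them matches in a frugal repair, by Lemma 3. Otherwise, all facts $F$ of some block have $\delta_F(\lambda^*)=\infty$. By Lemma 2, every repair then contains a homomorphic image of an unsafe tree and so satisfies $q$. ∎

## 5 Complexity Upper Bounds

We bound the complexity of two *basic tests* on plain instances: whether the instance is quiet, and whether $\lambda^*(B)\le a$ for a given block $B$ and level $a$. The first test gives the upper bounds of Theorem 5, by Lemma 4 and the closure of NL under complement [10, 17]. The second is used again in Section 8.

### 5.1 A PTIME Algorithm for $\mathcal C_3$

**Lemma 5.** *Under $\mathcal C_3$, both basic tests are in PTIME.*

*Proof.* Carry out $M$ rounds of (1). ∎

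### 5.2 FO-Rewritability for $\mathcal C_1$

Let $N$ be the number of signals, which depends only on $q$.

An *expansion* of depth $0$ of a block $B$ is a fresh variable tagged with $B$. An expansion of depth $j+1$ is a term $f_{\sigma_F}(E_1,\dots,E_\ell)$, where $F\in B$ and the $E_i$ are expansions of depth $j$ of the children of $F$. No variable occurs twice. Let $E(\lambda)$ be the value of $E$ when each variable receives the label of its tag.

By induction from (1), every expansion $E$ of $B$ of depth $j$ satisfies $\lambda_{i+j}(B)\le E(\lambda_i)$ for all $i$. Moreover, some expansion of depth $j$ satisfies $\lambda_j(B)=E(\lambda_0)$.

**Lemma 6.** *Under $\mathcal C_1$, we have $\lambda^*=\lambda_N$, and both basic tests are first-order definable.*

*Proof.* Suppose that $\lambda_{N+1}(B)>\lambda_N(B)$. Choose an expansion $E$ of $B$ of depth $N$ with $E(\lambda_0)=\lambda_N(B)$. Then $E(\lambda_1)>E(\lambda_0)$.

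Switch the variables from their $\lambda_0$-values to their $\lambda_1$-values one at a time. Some switch raises the value of $E$. It must raise all $N+1$ subterms on the path from the switched variable to the root. The sort, old value, and new value of each of these subterms form a signal, so two of them give the same signal. In the larger of the two, replace the smaller by $x$ and the other variables by their current values. This is a wire, a contradiction.

Hence $\lambda^*=\lambda_N$. The shape of a fact is first-order definable. By induction on $j$, so is each property $\lambda_j(R(\underline x,*))=a$. Both tests can be written with these formulas. ∎

### 5.3 An NL Algorithm for $\mathcal C_2$

For an $R$-block $B$, the following nondeterministic procedure tries to certify that $\lambda_j(B)\le a$. The parameter $s$ limits the nesting of calls.

> $\mathsf{Check}_s(B,j,a)$:
>
> 1. If $j=0$ or $a=m_R$, succeed. Otherwise, if $s=0$, fail.
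> 2. Guess $F\in B$, with children $B_1,\dots,B_\ell$, and finite levels $a_1,\dots,a_\ell$. Fail unless $f_{\sigma_F}(a_1,\dots,a_\ell)\le a$.
> 3. If $\ell=0$, succeed. Otherwise guess $i\in\{1,\dots,\ell\}$.
> 4. For each $i'\ne i$ in turn, run $\mathsf{Check}_{s-1}(B_{i'},j-1,a_{i'})$, and fail if it fails.
> 5. Replace $(B,j,a)$ with $(B_i,j-1,a_i)$ and return to step 1.

By induction on $j$, a successful run implies $\lambda_j(B)\le a$. At most $s+1$ calls are active at any time, so $\mathsf{Check}_N(B,M,a)$ uses logarithmic space. It remains to show that nesting depth $N$ suffices.

**Lemma 7.** *Under $\mathcal C_2$, if $\lambda^*(B)\le a$, then $\mathsf{Check}_N(B,M,a)$ has a successful run. Consequently, both basic tests are in NL.*

*Proof.* We may assume $a<m_R$. Choose an expansion of $B$ of depth $M$ whose value under $\lambda_0$ is $\lambda^*(B)$, and replace its variables by $1$. Each node $v$ of this term is the root of an expansion of some block $B_v$, of some depth $j_v$.

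To *cut* a node of sort $S$ is to replace its subterm with the constant $m_S$. A node is *live* if neither it nor an ancestor has been cut. Cut live nodes for as long as the value of the whole term can be kept at most $a$. The root stays live, and the live nodes form a tree. We call its leaves *live leaves*.

Cutting any live leaf would now raise the value at the root above $a$. It would therefore strictly raise the value of every node on the path from that leaf to the root.

Let $v$ be a live node of sort $S$, and let $a_v$ be its current value. Let $b_v$ be the least value that $v$ takes when a single live leaf at or below $v$ is cut. Then $a_v<b_v$, so $(S,a_v,b_v)$ is a signal. We call it the *color* of $v$.

**Claim.** *No live node has two incomparable live descendants of its own color.*

Suppose that $v$ and its incomparable descendants $v_1,v_2$ all have color $(S,a',b')$. Let $g(x,y)$ be the subterm at $v$, with $v_1$ and $v_2$ replaced by $x$ and $y$. Then $g(a',a')=a'$. Cutting a suitable live leaf at or below $v_1$ gives $v_1$ the value $b'$ and leaves $v_2$ unchanged. This leaf is also below $v$, so $g(b',a')\ge b_v=b'$. Symmetrically, $g(a',b')\ge b'$. Thus $g$ is a fork, contrary to $\mathcal C_2$. This proves the claim.

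We now show by induction on $s$ that if at most $s$ colors occur at or below a live node $v$, then $\mathsf{Check}_s(B_v,j_v,a')$ can succeed for every finite level $a'\ge a_v$.

By the claim, all nodes at or below $v$ with the color of $v$ lie on one path from $v$ to a live leaf. The procedure follows this path in step 5, guessing the facts and the current values from the term. A child off the path is either cut or live. If it is cut, its call succeeds in step 1. If it is live, at most $s-1$ colors occur at or below it, and the induction hypothesis applies. At the live leaf, either $j=0$ or all children are cut, so the run succeeds. Taking $v$ to be the root and $s=N$ proves the first assertion.

To verify quietness, go through the blocks in turn. For each one, guess a fact $F$ and finite levels with $\delta_{\sigma_F}(a_1,\dots,a_\ell)<\infty$, and certify $\lambda^*(B_i)\le a_i$ for every child $B_i$ of $F$. ∎

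## 6 Complexity Lower Bounds

If $\mathcal C_3$ fails, all lower bounds of Theorem 5 follow from Section 6.2. For the other two reductions we assume $\mathcal C_3$ and use a common construction.

A *circuit* is a finite acyclic system of sorted gates. A gate $G$ of sort $R$ has a nonempty list of *options* $\sigma(G_1,\dots,G_\ell)$, where $\sigma$ is a shape for $R$ and its slots are filled with gates of the right sorts. The value $\mathrm{val}(G)$ is the minimum of $\delta_\sigma(\mathrm{val}(G_1),\dots,\mathrm{val}(G_\ell))$ over these options.

**Lemma 8.** *From a circuit one can compute, in logarithmic space, a plain instance that is a "yes"-instance if and only if some gate has value $\infty$.*

*Proof.* For each occurrence of an option with shape $(R;Z_1,\dots,Z_n)$, create a *row* $(d_1,\dots,d_n)$. Here $d_i=Z_i$ if $Z_i\in K$, and $d_i$ is fresh otherwise. To *place* a gate of sort $R$ at a constant $c$, insert $R(\underline c,d_1,\dots,d_n)$ for the row of each of its options.

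Place every gate at a fresh constant of its own. In addition, for every option and each of its slots $(i,S)$, place the gate in that slot at the constant $d_i$ of the option's row.

Every block is now a placed gate. Its facts have the shapes of the gate's options, and their children are placements of the options' arguments. By induction along the circuit, if $G$ and all gates below it have finite values, then every placement of $G$ has $\lambda^*$-label $\mathrm{val}(G)$.

So if all values are finite, the instance is quiet. Otherwise, a lowest gate of value $\infty$ gives a block in which every fact has $\delta_F(\lambda^*)=\infty$. Now apply Lemma 4. ∎

We use four kinds of gadgets.

- **Constants.** A fixed safe tree of level $a$, read as a circuit with one option per gate, computes $a$. To *cap* a gate at $a$, append the top option of this circuit to its list. Its value becomes the minimum of the old value and $a$.
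- **Terms.** A gate with the option $\sigma(G_1,\dots,G_\ell)$, capped at $m_R$, computes $f_\sigma$. Hence every term can be computed without creating a gate of value $\infty$.
- **Conjunction.** Let $h$ be a wire for $(R,a,b)$, and let $G_1,\dots,G_k$ be gates of sort $R$ with values in $\{a,b\}$. Apply a new copy of $h$ to each $G_i$. The gate $\mathsf{And}(G_1,\dots,G_k)$ lists the options of the top gates of all these copies and is capped at $b$. Its value is $a$ if some $G_i$ has value $a$, and $b$ otherwise. This includes the case $k=0$.
- **Output.** Let $t_a,t_b$ be $R$-trees of finite levels $a<b$. Some context $C$ has $C[t_a]$ safe and $C[t_b]$ unsafe. The gadget $\mathsf{Test}(G)$ is $C$, read as a circuit with $G$ in the hole. All its gates have finite values if $\mathrm{val}(G)=a$. Its top gate has value $\infty$ if $\mathrm{val}(G)=b$.

### 6.1 NL-Hardness

**Lemma 9.** *If $q$ satisfies $\mathcal C_3$ but not $\mathcal C_1$, then $\mathsf{CERTAINTY}_0(q)$ is NL-hard.*

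*Proof.* Fix a wire for a signal $(R,a,b)$. We reduce from non-reachability in directed acyclic graphs, which is NL-complete. Let $s$ be the source and $t$ the target. Let $G_t$ compute the constant $a$. For every other vertex $v$, let $G_v$ be the $\mathsf{And}$ of the gates of its successors. Then $\mathrm{val}(G_v)=a$ if $v$ reaches $t$, and $\mathrm{val}(G_v)=b$ otherwise. Add $\mathsf{Test}(G_s)$ and apply Lemma 8. ∎

### 6.2 coNP-Hardness

This subsection does not assume $\mathcal C_3$. A *pattern context* is a context obtained from a pattern. In such a context, the key at the hole carries no other fact. The next lemma shows that pattern contexts determine the preorder.

**Lemma 10.** *Let $s,t$ be safe $R$-trees. Then $s\not\preceq t$ if and only if some $w\in L$ can be written as $P[u]$, where $u$ is an $R$-pattern that maps to $s$ and $P[t]$ is safe.*

*Proof.* ($\Leftarrow$) By Lemma 1, $w\preceq P[s]$. So $P[s]$ is unsafe, while $P[t]$ is safe.

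($\Rightarrow$) Let $C[t]$ be safe and $C[s]$ unsafe, and fix a match of some $w\in L$ in $\mathbf{db}(C[s])$. Suppose the match avoids the root fact of $s$. Then it lies entirely within $\mathbf{db}(s)$ or entirely within the facts of $C$, contradicting the safety of $s$ or of $C[t]$.

Different argument positions of a fact of $\mathbf{db}(C[s])$ lead to disjoint sets of facts. Hence exactly one occurrence $u$ of a subpattern of $w$ starts at the root fact of $s$. This $u$ maps to $s$, and the rest of $w=P[u]$ is matched to facts of $C$. Therefore $\mathbf{db}(P[t])$ maps homomorphically into $\mathbf{db}(C[t])$, and $P[t]$ is safe. ∎

**Lemma 11.** *If $q$ violates $\mathcal C_3$, then $\mathsf{CERTAINTY}_0(q)$ is coNP-hard.*

*Proof.* Let $s,t$ be incomparable $R$-trees. Both are safe. By Lemma 10, there are pattern contexts $P^+$ and $P^-$ such that
$$P^+[s],\ P^-[t]\ \text{are safe},\qquad P^+[t],\ P^-[s]\ \text{are unsafe}.$$
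Choose each with its hole at the least possible depth. This depth is positive, since $s$ and $t$ are safe.

All proper subtrees of these four trees are safe. For those that contain the position of the hole, this follows from minimality. Each of the others is a subtree of $s$, $t$, $P^+[s]$, or $P^-[t]$.

We reduce from monotone SAT, the NP-complete satisfiability problem for CNF formulas whose clauses are nonempty and either all positive or all negative [7]. The instance consists of the following parts.

- For each variable $z$, take copies of $\mathbf{db}(s)$ and $\mathbf{db}(t)$ with common root $z$.
- For each positive clause $\gamma$ and each variable $z$ in it, take a copy of the facts of $P^+$, with root $\gamma$ and with $z$ as the key at the hole.
- Do the same for negative clauses, using $P^-$.

All other constants outside $K$ are fresh. A repair chooses $s$ or $t$ at each variable, which we read as true or false. It also chooses one variable at each clause. There are no other choices.

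A match of a pattern stays among the facts reachable from its first fact. In a repair, the facts reachable from any given fact form a copy of a subtree of one of the four trees. This subtree is proper, and hence safe, unless the key of the given fact is a clause. So the repair falsifies $q$ exactly if each positive clause chooses a true variable and each negative clause chooses a false one. Such a repair exists if and only if the formula is satisfiable. ∎

### 6.3 PTIME-Hardness

**Lemma 12.** *If $q$ satisfies $\mathcal C_3$ but not $\mathcal C_2$, then $\mathsf{CERTAINTY}_0(q)$ is PTIME-hard.*

*Proof.* Fix a fork $g$ for $(R,a,b)$. We reduce from the monotone circuit value problem [8], representing false by $a$ and true by $b$. Inputs become constants. A conjunction becomes an $\mathsf{And}$ gadget for the wire $g(x,a)$. A disjunction becomes a copy of $g$ capped at $b$, which computes the maximum on $\{a,b\}$. Add $\mathsf{Test}$ at the output and apply Lemma 8. ∎

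This completes the proof of Theorem 5.

## 7 Testing the Conditions

For finite $L$, the subpatterns of $L$ already represent all levels. Let $U_R$ consist of $R(\bot,\dots,\bot)$ and all $R$-patterns that occur as subpatterns, proper or not, of members of $L$.

**Lemma 13.** *Let $L$ be finite, and suppose that $\preceq$ is total on $U_R$. Let $s$ be an $R$-tree whose proper subtrees are safe. If $u$ is greatest among the members of $U_R$ that map to $s$, then $s$ and $u$ are equivalent.*

*Proof.* Lemma 1 gives $u\preceq s$. If $s$ is unsafe, a pattern of $L$ matches at its root, so $u$ is unsafe too. Suppose that $s$ is safe and $s\not\preceq u$. Lemma 10 gives $P[u']\in L$ such that $u'$ maps to $s$ and $P[u]$ is safe. But $u'\preceq u$, so $P[u']$ is safe, a contradiction. ∎

**Lemma 14.** *The conditions $\mathcal C_1,\mathcal C_2,\mathcal C_3$ can be tested in exponential time from $\mathcal A$. They can be tested in polynomial time if $L$ is a finite list of constant-free patterns.*

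*Proof.* We first reduce wires and forks to reachability between signals. Consider terms with a single operation, all of whose arguments are levels except for one or two variables.

- A *step* from $(S,a,b)$ to $(R,a',b')$ is such a term with $h(a)=a'$ and $h(b)\ge b'$.
- A *double step* from $(S_1,a_1,b_1)$ and $(S_2,a_2,b_2)$ to $(R,a',b')$ is such a term with $g(a_1,a_2)=a'$, $g(b_1,a_2)\ge b'$, and $g(a_1,b_2)\ge b'$.

There is a wire exactly if the steps form a cycle. There is a fork exactly if the target of some double step reaches both its sources by possibly empty sequences of steps.

For the "if" directions, compose the terms and use monotonicity. Conversely, in a wire or a fork, raising one variable strictly raises every subterm that contains it. Recording the old and new values gives the required steps. At the node where the two branches of a fork meet, use the smaller of the two raised values, and continue upward with that value. At the root, the raised value can be lowered to $b$.

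*Automata.* There are exponentially many profiles, and exponentially many ways to fill a shape with profiles. So the realizable profiles and their composition table can be computed in exponential time. Every context is a composition of contexts whose hole is a slot of the root. Hence $s\not\preceq t$ is a reachability question on pairs of profiles. This yields $\mathcal C_3$, the levels, the operations, and all steps and double steps.

*Finite lists.* Safety of a given tree can be tested in polynomial time. By Lemma 10, so can $s\preceq t$. By Lemma 13, $\mathcal C_3$ holds exactly if $\preceq$ is total on every $U_R$, and then $U_R$ represents all levels. There may still be exponentially many terms with a single operation. We show that polynomially many give all steps and double steps.

Consider a step or double step. Representing its argument levels by trees, we obtain two or three trees $t^j$, one for each assignment in its definition. They differ only in the variable slots. Choose $u^j\in U_R$ for $t^j$ as in Lemma 13.

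Modify all the $t^j$ in the same way. Leave the variable slots unchanged. Keep any other slot $(i,S)$ only if the $i$th argument of some $u^j$ is an $S$-pattern, and fill it with a greatest such argument. Each such argument maps to the previous content of the slot. Lemma 1 therefore gives
$$u^j\preceq\hat t^{\,j}\preceq t^j$$
for the modified trees $\hat t^{\,j}$. So their levels are unchanged.

The modified term is determined by at most three members of $U_R$ and at most two variable slots. We enumerate these polynomially many candidates, discard those with an unsafe argument, and evaluate the others on all source signals. ∎

Theorem 5 and Lemma 14 prove Theorem 3 for constant-free queries.

## 8 Queries with Constants

In a general instance, a constant $k\in K$ can be a key. A reduction cannot make independent copies of $k$, so what lies below $k$ has to be fixed once for the whole instance.

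**Definition 6 (Environments).** An *environment* is a consistent instance $\mathbf e$, not necessarily plain, that falsifies $q$. The set $L_{\mathbf e}$ consists of the patterns obtained from members of $L$ by replacing zero or more subpatterns with constants of $K$ at which they match in $\mathbf e$. It defines the query $q_{\mathbf e}$. ∎

Let $\eta_{\mathbf e}(k)$ be the set of states reached by the patterns that match at $k$ in $\mathbf e$. None of these states is accepting. For a map $\eta:K\to2^Q$, let $\mathcal A_\eta$ be $\mathcal A$ with the added transitions $k\to p$ for $p\in\eta(k)$. Then $\mathcal A_{\eta_{\mathbf e}}$ accepts $L_{\mathbf e}$. So the $q_{\mathbf e}$ are regular tree queries, and there are finitely many of them.

If $\mathbf d$ is plain and shares no constant outside $K$ with $\mathbf e$, then
$$\mathbf d\models q_{\mathbf e}\iff\mathbf d\cup\mathbf e\models q.\tag{2}$$
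Indeed, a match in $\mathbf d\cup\mathbf e$ can pass from $\mathbf d$ to $\mathbf e$ only at a constant of $K$, and it cannot return. A match of a member of $L$ cannot start in $\mathbf e$, because $\mathbf e$ falsifies $q$.

For $i=1,2,3$, we define the following condition.

- $\mathcal D_i$: for every environment $\mathbf e$, the query $q_{\mathbf e}$ satisfies $\mathcal C_i$.

**Theorem 6.** *Let $q$ be a regular tree query. Then $\mathsf{CERTAINTY}(q)$ is*

- *in FO if $\mathcal D_1$ holds, and NL-hard otherwise;*
- *in NL if $\mathcal D_2$ holds, and PTIME-hard otherwise;*
- *in PTIME if $\mathcal D_3$ holds, and coNP-complete otherwise.*

*The three conditions can be tested in exponential time from $\mathcal A$.*

The upper bounds need one more lemma. Assume $\mathcal D_3$, and mark notions relative to $q_{\mathbf e}$ with the subscript $\mathbf e$. Let $\mu_{\mathbf e}(k,R)$ be the greatest value of $\mathrm{lev}_{\mathbf e}(t)$ over the $R$-trees $t$ that map to $k$ in $\mathbf e$, or $0$ if there is no such tree. This value is finite by (2), since $\mathbf{db}(t)\cup\mathbf e$ maps homomorphically to $\mathbf e$.

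Choose a fresh constant $k'$ for each $k\in K$, and put $c'=c$ for $c\notin K$. Let $\mathbf{db}'$ be obtained from $\mathbf{db}$ by replacing each key $c$ with $c'$, leaving the other positions unchanged. It is plain, and its repairs $\mathbf r'$ correspond to the repairs $\mathbf r$ of $\mathbf{db}$.

**Lemma 15.** *Under $\mathcal D_3$, $\mathbf{db}$ is a "no"-instance of $\mathsf{CERTAINTY}(q)$ if and only if there is an environment $\mathbf e$ such that*

1. *$\mathbf{db}'$ is a "no"-instance of $\mathsf{CERTAINTY}_0(q_{\mathbf e})$; and*
2. *$\lambda^*_{\mathbf e}(R(\underline{k'},*))\le\mu_{\mathbf e}(k,R)$ for every block $R(\underline{k'},*)$ of $\mathbf{db}'$ with $k\in K$.*

*Proof.* ($\Rightarrow$) Let $\mathbf r$ be a falsifying repair, and take $\mathbf e=\mathbf r$. Sending each $k'$ to $k$ is a homomorphism from $\mathbf r'$ to $\mathbf r$. If a pattern of $L_{\mathbf e}$ matched in $\mathbf r'$, the member of $L$ from which it was obtained would match in $\mathbf r$. This proves item 1. For item 2, Lemma 2 gives an $R$-tree of level at least $\lambda^*_{\mathbf e}(R(\underline{k'},*))$ that maps to $k'$ in $\mathbf r'$, and hence to $k$ in $\mathbf e$.

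($\Leftarrow$) Let $\mathbf r'$ be a frugal repair of $\mathbf{db}'$ for $q_{\mathbf e}$. We show by induction that every $R$-pattern $w$ that matches at $c$ in $\mathbf r$ satisfies
$$\mathrm{lev}_{\mathbf e}(w)\le\lambda^*_{\mathbf e}(R(\underline{c'},*)).$$
Since $L\subseteq L_{\mathbf e}$, it follows that $\mathbf r$ falsifies $q$.

Let $w=R(w_1,\dots,w_n)$ match through the fact $R(\underline c,d_1,\dots,d_n)$. Suppose that $w_i$ is an $S$-pattern and $d_i\in K$. By induction and item 2, $w_i\preceq_{\mathbf e}s$ for some $S$-tree $s$ that maps to $d_i$ in $\mathbf e$. Changing only the $i$th argument, we get
$$R(\dots,w_i,\dots)\preceq_{\mathbf e}R(\dots,s,\dots)\preceq_{\mathbf e}R(\dots,d_i,\dots).$$
The second inequality follows from (2): in any context, the copy of $\mathbf{db}(s)$ can be mapped into $\mathbf e$, with its root sent to $d_i$ and everything else fixed.

Making all these replacements gives a pattern $\hat w\succeq_{\mathbf e}w$. Each remaining argument that starts with a relation name is matched at some $d_i\notin K$ and satisfies the induction hypothesis. As in Lemma 3, Lemma 1(3) now gives $\mathrm{lev}_{\mathbf e}(\hat w)\le\lambda^*_{\mathbf e}(R(\underline{c'},*))$. ∎

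*Proof of Theorem 6.* By (2), adding a copy of a fixed environment $\mathbf e$ reduces $\mathsf{CERTAINTY}_0(q_{\mathbf e})$ to $\mathsf{CERTAINTY}(q)$. The lower bounds thus follow from Theorem 5.

The two items of Lemma 15 depend only on the pair $(q_{\mathbf e},\mu_{\mathbf e})$, which takes finitely many values. So the "no"-instances are described by a fixed finite disjunction of conjunctions of basic tests on $\mathbf{db}'$. The instance $\mathbf{db}'$ is first-order interpretable in $\mathbf{db}$. Lemmas 5–7 and closure under complement give the upper bounds.

To test the conditions, it suffices by Lemma 14 to list the maps $\eta_{\mathbf e}$ in exponential time. Call a set of trees of distinct sorts a *bundle*. Given an environment, unfold it from every $k\in K$ to a fixed depth, stopping at constants of $K$. This gives bundles $\beta_k$. Rooting each $\beta_k$ at $k$ yields a consistent instance that maps homomorphically to the environment. If the depth is large enough to preserve one witnessing pattern for each $k$ and each $p\in\eta_{\mathbf e}(k)$, this instance is an environment with the same map. So we need only consider instances built from bundles.

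For given bundles, let $\Phi(\eta)(k)$ consist of the states that $\mathcal A$ reaches on $\bot$ or $k$, together with the states in the $\mathcal A_\eta$-profiles of the trees in $\beta_k$. By induction on patterns, the state map of the instance is the least fixpoint $\eta$ of the monotone operator $\Phi$. It is reached from the empty map within $|K||Q|$ rounds. The instance falsifies $q$ exactly if no accepting state occurs in the $\mathcal A_\eta$-profile of any subtree of these trees.

Enumerate the exponentially many increasing sequences $\eta_0\subseteq\dots\subseteq\eta_j=\eta_{j+1}$ with $\eta_0$ empty and $j\le|K||Q|$. For each one, compute the tuples of profiles, with respect to $\mathcal A_{\eta_0},\dots,\mathcal A_{\eta_j}$, that a single tree can realize. There are exponentially many such tuples. For each $k$, try all choices of at most one tuple per sort. Check whether some choice gives $\Phi(\eta_i)(k)=\eta_{i+1}(k)$ for all $i\le j$ and is safe for $\mathcal A_{\eta_j}$. The map $\eta_j$ is listed if this succeeds for all $k$. The total time is exponential. ∎

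Theorem 3 is now proved. It extends to the largest class for which [12] gives its three-way classification.

**Corollary 1.** *Let $q$ be a Berge-acyclic Boolean conjunctive query in which each key is a single variable, distinct atoms have distinct keys, and no atom repeats a variable. Then $\mathsf{CERTAINTY}(q)$ is in FO, NL-complete, PTIME-complete, or coNP-complete.*

*Proof.* We may assume that $q$ is minimal. We use two results from [12, Section 9]. First, for the connected components $q_i$ of a minimal query $q$, each $\mathsf{CERTAINTY}(q_i)$ has a first-order reduction to $\mathsf{CERTAINTY}(q)$, and an instance is a "yes"-instance for $q$ exactly if it is one for every $q_i$. Second, a minimal connected query of the stated kind that is not a rooted tree query has a coNP-hard problem.

So either $\mathsf{CERTAINTY}(q)$ is coNP-complete, or Theorem 3 applies to all components and the hardest one determines the complexity. ∎

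## 9 Atoms That Share a Key

We use six binary relation names $R,R',S,S',V,V'$ and the constants $0,1$. Write $\mathsf{st}_a(y)$ for $V(\underline y,a)\wedge V'(\underline y,a)$. The query $q_\oplus$ is the union, over $a,b\in\{0,1\}$ and $U\in\{V,V'\}$, of the queries
$$\begin{aligned}&R(\underline x,y)\wedge R'(\underline x,y')\wedge\mathsf{st}_a(y)\wedge\mathsf{st}_a(y')\\ {}\wedge{}&S(\underline x,z)\wedge S'(\underline x,z')\wedge\mathsf{st}_b(z)\wedge\mathsf{st}_b(z')\wedge U(\underline x,1\oplus a\oplus b).\end{aligned}$$

Fix an instance and a constant $c$. Let $V[c]$ and $V'[c]$ be the possibly empty sets of non-key values of the $V$-facts and the $V'$-facts with key $c$. The *left successors* of $c$ are the non-key values of its $R$- and $R'$-facts. The *right successors* are those of its $S$- and $S'$-facts. Call $c$ *complete* if it is the key of a block for each of $R,R',S,S'$. Call it *fixed to* $b\in\{0,1\}$ if $V[c]=V'[c]=\{b\}$.

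We define two further notions by simultaneous induction.

- $c$ is *triggered with* $a\oplus b$ if it is complete, all its left successors are forced to $a$, and all its right successors are forced to $b$.
- $c$ is *forced to* $b$ if it is fixed to $b$, or if it is triggered with $b$ and $V[c]\setminus\{1-b\}=V'[c]\setminus\{1-b\}=\{b\}$.

By induction, a constant is triggered with at most one bit and forced to at most one bit. A *conflict* is a constant $c$ that is triggered with some $b$ and has $V[c]=\{1-b\}$ or $V'[c]=\{1-b\}$.

**Lemma 16.** *An instance is a "yes"-instance of $\mathsf{CERTAINTY}(q_\oplus)$ if and only if it has a conflict.*

*Proof.* Consider a falsifying repair. By induction, it contains neither $V(\underline c,1-b)$ nor $V'(\underline c,1-b)$ when $c$ is triggered with $b$, and it satisfies $\mathsf{st}_b(c)$ when $c$ is forced to $b$. So there is no conflict.

Conversely, suppose that there is no conflict. For every $c$ triggered with a bit $b$, discard the value $1-b$ from $V[c]$ and $V'[c]$. No nonempty set becomes empty. The two remaining sets at a constant both equal $\{b\}$ only if that constant is forced to $b$. We can therefore choose among the remaining $V$- and $V'$-facts so that $\mathsf{st}_b(c)$ holds only if $c$ is forced to $b$.

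If $c$ is complete but not triggered, then on one side its successors are not all forced to the same bit. On that side, choose the two facts so that their values are not forced to a common bit. Make all other choices arbitrarily.

No disjunct of $q_\oplus$ can now map $x$ to a constant that is not triggered. At a triggered constant, it would need a discarded fact. So this repair falsifies $q_\oplus$. ∎

*Proof of Theorem 4.* For hardness, recall that $\oplus\mathrm L$ consists of the languages defined by a nondeterministic logspace machine having an odd number of accepting runs. We may assume that the machine has a step counter, that every non-halting configuration has two successors, and that the initial configuration is non-halting.

Take the configurations as constants. Fix the accepting ones to $1$ and the rejecting ones to $0$. From every other configuration $c$, let $R,R'$ lead to its first successor and $S,S'$ to its second. Put $V[c]=V'[c]=\{0,1\}$, except that both sets are $\{0\}$ for the initial configuration, which has no predecessor. Each non-halting configuration is then triggered with the parity of its number of accepting runs. There is a conflict exactly if this number is odd for the initial configuration.

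For the upper bound, draw an edge from every non-fixed constant to each of its successors. Call $c$ *grounded* if no cycle is reachable from $c$ and every constant reachable from $c$, including $c$, is fixed or complete. For grounded $c$, put $\nu(c)=b$ if $c$ is fixed to $b$. Otherwise put $\nu(c)=\nu(y)\oplus\nu(z)$, where $y$ and $z$ are the first left and right successors of $c$ in the input order.

The bit $\nu(c)$ is the parity of the number of paths from $c$ to constants fixed to $1$, in the multigraph of the selected edges. Reachability and matrix powering are in $\mathrm{NC}^2$ [3], so groundedness and $\nu$ can be computed in $\mathrm{NC}^2$.

By induction, $c$ is forced to $b$ exactly if $c$ is grounded, $\nu(c)=b$, and every non-fixed $d$ reachable from $c$ passes two tests:

- $\nu$ is constant on the left successors of $d$, and constant on its right successors; and
- $V[d]\setminus\{1-\nu(d)\}=V'[d]\setminus\{1-\nu(d)\}=\{\nu(d)\}$.

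Hence the forced constants, and from them the conflicts, can be found in $\mathrm{NC}^2$.

Finally, if the problem is in FO or NL-complete, then $\oplus\mathrm L\subseteq\mathrm{NL}$. If it is PTIME-complete or coNP-complete, then $\mathrm{NC}^2=\mathrm{PTIME}$. ∎

## 10 Related Work

The closest results are Theorems 1 and 2, due to Koutris, Ouyang, and Wijsen [11, 12]. Their criteria compare a query with its rewound versions. Several ideas used here come from those papers. A repair that is simultaneously best for all blocks appears in [11]. The name "frugal repair", a total preorder on the atoms with a given relation name, and a fixpoint algorithm for that preorder appear in [12]. Section 4 carries these ideas over to regular sets of trees. Our three source problems for hardness are those of [11], up to the use of monotone clauses, and Lemma 11 follows the design of its SAT reduction. The new ingredients are the truncated operations, the fork criterion with its matching NL algorithm, and the treatment of constants through environments.

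Lutz and Sabellek [14] classified ontology-mediated queries based on $\mathcal{EL}$ as being in $\mathrm{AC}^0$, NL-complete, or PTIME-complete. They show that minimal witnesses either have bounded depth or pathwidth, or else yield a gadget for a hardness proof. Sections 5.2 and 5.3 follow the same plan, applied to upper bounds on levels. Evaluating a tree with a bounded stack, by leaving one subtree for last, is the classical use of Strahler numbers [4]. Our preorder is a tree version of the syntactic order of a regular language [16].

Self-join-free conjunctive queries were classified by Koutris and Wijsen [13]. Figueira, Padmanabha, Segoufin, and Sirangelo [5] gave one fixpoint algorithm for the tractable self-join-free and path queries. Padmanabha, Segoufin, and Sirangelo [15] proved a dichotomy between PTIME and coNP-complete for two-atom queries. Fontaine [6] showed that such a dichotomy for all unions of conjunctive queries would imply the dichotomy for conservative constraint satisfaction problems. Our proofs use no result on constraint satisfaction. Barceló and Fontaine [2] studied consistent answers to regular path queries under path constraints, and Hannula [9] studied the combined complexity of self-join-free queries under unary keys.

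## 11 Conclusion

The four complexities known for path queries are the only ones that occur for regular tree queries. In particular, they are the only ones for rooted tree queries, for their finite unions, and for Boolean one-way regular path queries. Incomparable trees give coNP-hardness, a fork gives PTIME-hardness, and a wire gives NL-hardness. In each case, the absence of the obstruction gives the corresponding algorithm.

Two questions are left open. The first is whether the boundary between NL and PTIME can be found in polynomial time for a single rooted tree query with constants, where our procedure takes exponential time. The second is whether the four-way classification holds for a single tree-shaped conjunctive query whose atoms may share keys, since the counterexample of Theorem 4 uses a union.
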